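# OWA-based Linkages: Optimal Update Formulae and a Characterisation of Inversion-free Dendrograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered Weighted Averaging (OWA) operators define a large family of linkages for agglomerative clustering. For weights generated by one coefficient sequence, Gagolewski, Cena, James, and Beliakov showed that only the single, complete, and average linkages obey the Lance–Williams formula. They also asked exactly which sequences exclude dendrogram inversions. We treat both questions for arbitrary weights. We determine the least number of reals that a continuous summary of a cluster pair must contain to support updates: either this number is bounded, or no compression is possible. We then give necessary and sufficient conditions for the absence of inversions, and show that neither of the earlier conditions is exact.

## 1. Introduction

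Agglomerative clustering builds a tree of nested groups by repeatedly joining the two groups that lie nearest to each other. The meaning of "nearest" is fixed by a *linkage function*.

Two properties of a linkage matter in practice. It should be easy to update after a merge, and the successive merges should take place at nondecreasing heights. For the classical linkages, updates are provided by the Lance–Williams formula [8], and the behaviour of the heights was settled by Milligan [10] and Batagelj [1].

Yager [16] proposed to measure the distance between two clusters by applying an OWA operator [15] to the distances between their points; see [3] for an empirical study. The theory of these linkages was developed by Gagolewski, Cena, James, and Beliakov [5] for weights generated by a coefficient sequence. They proved that only three such linkages fit the Lance–Williams formula. For sequences that start from the largest distance, they also gave a necessary condition and a sufficient condition for an inequality that rules out inversions. They left an exact characterisation, and other weight generators, as open problems.

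This paper strengthens the first result and solves the characterisation problem.

Sections 2 and 3 fix the notation. Section 4 finds, for every OWA-based linkage, the exact size of the smallest update scheme (Theorem 5). The three classical linkages are the case of size one. Section 5 characterises the inversion-free linkages, first for arbitrary weights (Theorem 10) and then in a simpler form for both kinds of coefficient sequences (Theorems 14 and 17). Section 6 lists some remaining questions.

## 2. Agglomerative Clustering

A *dataset* is a finite set with a symmetric nonnegative distance function. It is *Euclidean* if it is a subset of some Euclidean space, and *planar* if it is a subset of the Euclidean plane.

Given a linkage $d$, the clustering procedure starts from singletons. In each step it replaces two clusters $U,V$ that minimise $d(U,V)$ by their union. This minimal value is the *height* of the step. An *inversion* occurs when a step is lower than the previous one.

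**Definition 1.** A linkage is *inversion-free* if no inversion occurs on any dataset, however ties are broken.

## 3. Two Classes of Linkages

### 3.1. Lance–Williams linkages

These linkages satisfy, for disjoint clusters $Z,U,V$,

$$
d(Z,U\cup V)=\alpha_u d(Z,U)+\alpha_v d(Z,V)+\beta\, d(U,V)+\gamma\,|d(Z,U)-d(Z,V)|, \tag{1}
$$

where the coefficients may depend on the three cardinalities.

### 3.2. OWA-based linkages

For a real vector $\boldsymbol u$, let $\boldsymbol u^\downarrow=(u_{(1)},\dots,u_{(m)})$ be its nonincreasing rearrangement. We write $(\boldsymbol u,\boldsymbol v)$ for concatenation, and $\boldsymbol e_k^m$ for the vector of $k$ ones followed by $m-k$ zeros.

**Definition 2.** A *weighting triangle* $\triangle=(c_{i,m})_{1\le i\le m<\infty}$ consists of nonnegative numbers with $\sum_i c_{i,m}=1$ in each row $m$. It defines

$$
\mathrm{OWA}_\triangle(\boldsymbol u)=\sum_{i=1}^m c_{i,m}u_{(i)},\qquad \boldsymbol u\in\mathbb R^m .
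$$

The linkage $d_\triangle(U,V)$ is the value of $\mathrm{OWA}_\triangle$ on the $|U||V|$ distances between $U$ and $V$.

The operator is continuous and nondecreasing, lies between the minimum and the maximum, and commutes with translations and positive scalings. With $W_m(k)=\sum_{i\le k}c_{i,m}$, we have

$$
\mathrm{OWA}_\triangle(\boldsymbol u)=\int_0^\infty W_m\big(\#\{i:u_i>t\}\big)\,dt,\qquad \boldsymbol u\in[0,\infty)^m. \tag{2}
$$

A *coefficient sequence* is $\boldsymbol c=(c_1,c_2,\dots)$ with $c_1=1$ and $c_i\ge0$. Put $S_k=c_1+\dots+c_k$ and $S_0=0$. The two operators studied in [5] are

$$
\mathrm{OWA}_{\boldsymbol c}(\boldsymbol u)=\frac1{S_m}\sum_{i=1}^m c_iu_{(i)},\qquad
\mathrm{OWA}'_{\boldsymbol c}(\boldsymbol u)=\frac1{S_m}\sum_{i=1}^m c_iu_{(m-i+1)}=-\mathrm{OWA}_{\boldsymbol c}(-\boldsymbol u). \tag{3}
$$

The next lemma lets us pass from vectors to actual runs of the algorithm.

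**Lemma 3.** Let $\boldsymbol u\in\mathbb R^n$, $\boldsymbol v\in\mathbb R^m$, and $h\in\mathbb R$. Suppose that all $|u_i|,|v_j|,|h|$ are at most $K-1$, and put $L=8K$. There is a planar dataset $\{z\}\cup U\cup V$, with $|U|=n$ and $|V|=m$, such that:

- the distances from $z$ to $U$ are $L+u_i$, and those from $z$ to $V$ are $L+v_j$;
- $d_\triangle(U,V)=L+h$;
- every run of the algorithm reaches the partition $\{\{z\},U,V\}$.

*Proof.* Let $z$ be the origin. In the disc of radius $K$ about $(L,0)$, choose distinct points with the prescribed norms to form $U$ and $V$. Now rotate $V$ about $z$. The value $d_\triangle(U,V)$ changes continuously, from at most $2K$ at angle $0$ to at least $14K$ at angle $\pi$. Stop when it equals $L+h\in(7K,9K)$.

Distances within $U$ or within $V$ are at most $2K$. The distances between $U$ and $V$ differ from one another by at most $4K$, so they all exceed $3K$. So do the distances from $z$. Hence, the algorithm assembles both $U$ and $V$ before making any other merge. ∎

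## 4. OWA linkages and general update formulae

Formula (1) stores one number for each pair of clusters. We allow several numbers and an arbitrary update rule.

**Definition 4.** An *update scheme* for $d_\triangle$ with sizes $(r_n)$ is a sequence of continuous symmetric maps $\sigma_n:[0,\infty)^n\to\mathbb R^{r_n}$ with the following properties. Write $\sigma(Z,U)$ for the value of $\sigma_{|Z||U|}$ on the distances between $Z$ and $U$. Then, for all disjoint nonempty subsets $Z,U,V$ of Euclidean datasets:

- (a) $d_\triangle(Z,U)$ is a function of $\sigma(Z,U)$ and the cardinalities;
- (b) $\sigma(Z,U\cup V)$ is a function of $\sigma(Z,U)$, $\sigma(Z,V)$, the cardinalities, and all the distances within $Z$ and within $U\cup V$.

No regularity is required of the functions in (a) and (b). Some regularity of $\sigma_n$ is needed, since otherwise a whole vector could be encoded in one real number.

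Let $E_n\subseteq\mathbb R^n$ be the space generated by the subsequences of length $n$ of the rows of $\triangle$:

$$
E_n=\operatorname{span}\{(c_{i_1,N},\dots,c_{i_n,N}) : 1\le i_1<\dots<i_n\le N<\infty\},\qquad \rho_n=\dim E_n .
$$

**Theorem 5.** For every weighting triangle, the following hold.

1. Every update scheme has $r_n\ge\rho_n$ for all $n$, and some update scheme has $r_n=\rho_n$ for all $n$.
2. Either $\rho_n=n$ for all $n$, or there is an integer $\kappa\ge0$ such that
$$
c_{\kappa+1,N}=\dots=c_{N-\kappa,N}\quad\text{for all }N>2\kappa. \tag{4}
$$
In the latter case, $\rho_n\le2\kappa+1$ for all $n$.
3. We have $\rho_2=1$ if and only if $d_\triangle$ is the single, complete, or average linkage. In these cases, $\rho_n=1$ for all $n$.

*Proof.* *Part 1, construction.* Let $\sigma_n(\boldsymbol u)$ be the orthogonal projection of $\boldsymbol u^\downarrow$ onto $E_n\cong\mathbb R^{\rho_n}$. The $n$-th row of $\triangle$ lies in $E_n$, so (a) holds.

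For (b), take sorted vectors with $\sigma_n(\boldsymbol u)=\sigma_n(\boldsymbol u')$ and $\sigma_m(\boldsymbol v)=\sigma_m(\boldsymbol v')$. For $t\in[0,1]$, the vectors $\boldsymbol u_t=(1-t)\boldsymbol u+t\boldsymbol u'$ and $\boldsymbol v_t=(1-t)\boldsymbol v+t\boldsymbol v'$ are sorted too. Given $\boldsymbol a\in E_{n+m}$, consider the continuous function

$$
f(t)=\langle\boldsymbol a,(\boldsymbol u_t,\boldsymbol v_t)^\downarrow\rangle .
$$

Split $[0,1]$ into finitely many intervals, on each of which one fixed interleaving sorts $(\boldsymbol u_t,\boldsymbol v_t)$. On such an interval, $f(t)=\langle\boldsymbol a',\boldsymbol u_t\rangle+\langle\boldsymbol a'',\boldsymbol v_t\rangle$ for complementary subsequences $\boldsymbol a',\boldsymbol a''$ of $\boldsymbol a$.

We have $\boldsymbol a'\in E_n$ and $\boldsymbol a''\in E_m$: this is clear when $\boldsymbol a$ is a generator, and follows in general by linearity. Since $\boldsymbol u-\boldsymbol u'\perp E_n$ and $\boldsymbol v-\boldsymbol v'\perp E_m$, the function $f$ is constant on each interval. Thus $f(0)=f(1)$, and $\sigma_{n+m}(\boldsymbol u,\boldsymbol v)=\sigma_{n+m}(\boldsymbol u',\boldsymbol v')$, which gives (b).

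*Part 1, lower bound.* Choose a basis $\boldsymbol a^1,\dots,\boldsymbol a^{\rho_n}$ of $E_n$ from among its generators, and fix a strictly decreasing $\boldsymbol u^0\in\mathbb R^n$. If $\boldsymbol a^j$ occupies positions $i_1<\dots<i_n$ of row $N$, choose $\boldsymbol v^j\in\mathbb R^{N-n}$, possibly empty, so that $(\boldsymbol u^0,\boldsymbol v^j)$ has distinct entries and those of $\boldsymbol u^0$ have ranks $i_1,\dots,i_n$. For $\boldsymbol u$ in a small open ball $\Omega$ about $\boldsymbol u^0$,

$$
\mathrm{OWA}_\triangle(\boldsymbol u,\boldsymbol v^j)=\langle\boldsymbol a^j,\boldsymbol u\rangle+\text{const}_j .
$$

After an increasing affine change of scale, we may assume that all the entries involved are as close to $1$ as we wish.

A distance matrix of fixed order whose off-diagonal entries are close enough to $1$ is Euclidean. Indeed, its Gram matrix relative to one point is close to that of a regular simplex, which is positive definite. So for each $\boldsymbol u\in\Omega$ and each $j$, there is a Euclidean dataset $\{z\}\cup U\cup V$ in which the distances from $z$ are $\boldsymbol u$ and $\boldsymbol v^j$, and all other distances equal $1$.

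By (a) and (b), or by (a) alone if $\boldsymbol v^j$ is empty, $\sigma_n(\boldsymbol u)$ determines $\langle\boldsymbol a^j,\boldsymbol u\rangle$ for every $j$. Hence, $\sigma_n$ is continuous and injective on $\Omega\cap(\boldsymbol u^0+E_n)$, an open ball of dimension $\rho_n$. Invariance of domain gives $r_n\ge\rho_n$.

*Part 2.* Suppose that $c_{i,N}\ne c_{i+1,N}$ with $n\le i\le N-n$. For any $k\le n$, choose $k-1$ positions before $i$ and $n-k$ positions after $i+1$. Completing them by $i$ or by $i+1$ gives two generators whose difference is a nonzero multiple of the $k$-th unit vector. Thus $\rho_n=n$. Consequently, if $\rho_n<n$ for even one $n$, then (4) holds with $\kappa=n-1$.

Now assume (4). Since $k\le i_k\le N-n+k$, every generator of $E_n$ is constant on the coordinates $\kappa<k\le n-\kappa$. Hence, $\rho_n\le2\kappa+1$.

*Part 3.* If $\rho_2=1$, then every pair $(c_{i,N},c_{j,N})$ with $i<j$ is a multiple of $(x,y)=(c_{1,2},c_{2,2})$. The case $y=0$ gives the maximum, and $x=0$ gives the minimum. Otherwise, $c_{j,N}=(y/x)c_{i,N}$ for all $i<j$. Then $c_{2,3}=c_{3,3}>0$, so $x=y$, and we get the arithmetic mean. The remaining claims follow directly from the definition of $E_n$. ∎

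In particular, the conclusion of [5, Section 4] needs neither the special form of the weights nor the special form of (1).

**Corollary 6.** Suppose that, on planar datasets, $d_\triangle(Z,U\cup V)$ is some function of $d_\triangle(Z,U)$, $d_\triangle(Z,V)$, $d_\triangle(U,V)$, and the cardinalities. Then $d_\triangle$ is the single, complete, or average linkage.

*Proof.* Let $\boldsymbol u,\boldsymbol u'\in\mathbb R^n$ have equal OWA values, and likewise $\boldsymbol v,\boldsymbol v'\in\mathbb R^m$. Apply Lemma 3 to $\boldsymbol u,\boldsymbol v$ and to $\boldsymbol u',\boldsymbol v'$, with $h=0$ and a common $K$. The hypothesis gives $\mathrm{OWA}_\triangle(\boldsymbol u,\boldsymbol v)=\mathrm{OWA}_\triangle(\boldsymbol u',\boldsymbol v')$. Thus $\mathrm{OWA}_\triangle$ is itself an update scheme, and $\rho_2=1$. ∎

**Corollary 7.** For either operator in (3), let $\kappa=\sup\{i:c_i\ne c_{i+1}\}$, with $\kappa=0$ for the constant sequence. Then $\rho_n=n$ for $n\le\kappa$. For $n>\kappa$, we have $\rho_n=\kappa$ if $c_{\kappa+1}=0$, and $\rho_n=\kappa+1$ otherwise.

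*Proof.* Up to reversing the coordinates, $E_n$ is spanned by the subsequences of $\boldsymbol c$. As in Part 2 above, it contains the first $\min\{n,\kappa\}$ unit vectors. All further coordinates of each subsequence equal $c_{\kappa+1}$. ∎

**Example 8.** The mean of the $\kappa$ smallest distances needs exactly $\min\{n,\kappa\}$ stored numbers. The median violates (4) for every $\kappa$, and so does any trimmed mean that discards a fixed positive fraction at each end. For these, nothing is smaller than the full list of distances.

**Remark 9.** The case of one stored number has a close precursor in aggregation theory: the decomposable OWA operators are the minimum, the maximum, and the mean [4]. The alternative in Part 2 is a continuous form of the distinction between algebraic and holistic aggregates [6]. Distinguishing inputs by their possible continuations is the idea behind the Myhill–Nerode theorem [11].

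## 5. Dendrograms without inversions

The central inequality of this section is a form of Bruynooghe's reducibility property [2]:

$$
\mathrm{OWA}_\triangle(\boldsymbol u,\boldsymbol v)\ge\min\{\mathrm{OWA}_\triangle(\boldsymbol u),\mathrm{OWA}_\triangle(\boldsymbol v)\},\qquad \boldsymbol u\in\mathbb R^n,\ \boldsymbol v\in\mathbb R^m. \tag{5}
$$

Its more restrictive two-sided version was studied by Leurgans [9].

For $\mathrm{OWA}_{\boldsymbol c}$, the results of [5, Section 5] concern the inequalities

$$
(S_{k+l}-S_k)\,S_m\ge(S_{n+m}-S_n)\,S_l,\qquad 1\le k\le n,\ 1\le l\le m. \tag{6}
$$

For (5), it is necessary that (6) hold whenever $S_nS_l\ge S_mS_k$. It is sufficient that $c_2\ge c_3\ge\cdots$ and that (6) hold whenever $k=n$.

We begin with an exact criterion for arbitrary triangles. Given $n,m\ge1$ and a point $p=(k,l)$ with $0\le k\le n$ and $0\le l\le m$, put

$$
A_p=W_n(k)-W_{n+m}(k+l),\qquad B_p=W_m(l)-W_{n+m}(k+l).
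$$

Two points are *comparable* if one is at most the other in both coordinates.

**Theorem 10.** For every weighting triangle, the following are equivalent.

- (a) $d_\triangle$ is inversion-free.
- (b) $d_\triangle$ produces no inversions on planar datasets.
- (c) Inequality (5) always holds.
- (d) Inequality (5) holds whenever $(\boldsymbol u,\boldsymbol v)$ has at most three distinct values.
- (e) For all $n,m$, we have $\min\{A_p,B_p\}\le0$ for every $p$, and $A_pB_q\le A_qB_p$ for all comparable $p,q$ with $A_p>0$ and $B_q>0$.

The proof uses an elementary case of Helly's theorem [7], in the following explicit form.

**Lemma 11.** For any finite family of real pairs $(A_p,B_p)$, the following are equivalent.

- (i) Some $\lambda\in[0,1]$ satisfies $\lambda A_p+(1-\lambda)B_p\le0$ for all $p$.
- (ii) $\min\{aA_p+bA_q,\ aB_p+bB_q\}\le0$ for all $p,q$ and all $a,b\ge0$.
- (iii) $\min\{A_p,B_p\}\le0$ for all $p$, and $A_pB_q\le A_qB_p$ whenever $A_p>0$ and $B_q>0$.

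*Proof.* Clearly, (i) implies (ii).

Assume (ii). Taking $b=0$ gives the first half of (iii). If $A_p,B_q>0$, it follows that $a=B_q-A_q$ and $b=A_p-B_p$ are positive. For these values, both expressions in (ii) equal $A_pB_q-A_qB_p$, which gives the second half.

Assume (iii). In (i), a pair with $A_p>0$ requires $\lambda\le -B_p/(A_p-B_p)$, and a pair with $B_q>0$ requires $\lambda\ge B_q/(B_q-A_q)$. Other pairs impose nothing. All these bounds lie in $[0,1]$, and $A_pB_q\le A_qB_p$ says that the lower bound does not exceed the upper one. ∎

*Proof of Theorem 10.* Assume (c). When $U$ and $V$ are merged at height $h$, all the current intercluster distances are at least $h$. By (5), so is each new distance $d_\triangle(Z,U\cup V)$. This gives (a), and hence (b).

If (c) fails, choose $h$ strictly between the two sides of (5) and apply Lemma 3. The last two steps have heights $L+h$ and $L+\mathrm{OWA}_\triangle(\boldsymbol u,\boldsymbol v)<L+h$. So (b) fails. Thus (a), (b), and (c) are equivalent, and they imply (d).

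By translation, it suffices to consider nonnegative vectors. Put $p(t)=(\#\{i:u_i>t\},\#\{j:v_j>t\})$. By (2),

$$
\begin{aligned}
\mathrm{OWA}_\triangle(\boldsymbol u)-\mathrm{OWA}_\triangle(\boldsymbol u,\boldsymbol v)&=\int_0^\infty A_{p(t)}\,dt,\\
\mathrm{OWA}_\triangle(\boldsymbol v)-\mathrm{OWA}_\triangle(\boldsymbol u,\boldsymbol v)&=\int_0^\infty B_{p(t)}\,dt.
\end{aligned}\tag{7}
$$

Assume (d). For $p=(k,l)\le q=(k',l')$ and $a,b\ge0$, take

$$
\boldsymbol u=a\boldsymbol e_k^n+b\boldsymbol e_{k'}^n,\qquad \boldsymbol v=a\boldsymbol e_l^m+b\boldsymbol e_{l'}^m. \tag{8}
$$

All entries lie in $\{0,b,a+b\}$, and the integrals in (7) equal $aA_p+bA_q$ and $aB_p+bB_q$. Lemma 11, applied to $\{p,q\}$, gives (e).

Finally, assume (e) and take any nonnegative $\boldsymbol u,\boldsymbol v$. The points $p(t)$ are pairwise comparable, so Lemma 11 supplies one $\lambda$ that works for all of them. A convex combination of the two integrals in (7) is therefore nonpositive, which gives (5). ∎

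**Remark 12.** The plane cannot be replaced by the line in (b). Let $\triangle$ give the midrange for three arguments and the maximum otherwise. Then (5) fails for $\boldsymbol u=(1,0)$ and $\boldsymbol v=(1)$.

On the line, however, blocks of points $A<B<C$ satisfy $d(A,C)>\min\{d(A,B),d(B,C)\}$, since either $d(A,C)$ is a maximum or one of $A,C$ is a singleton. So only neighbouring blocks merge. Let $Y=U\cup V$ be formed at height $h\le\operatorname{diam}Y$, and let $Z$ be another block. If $|Z||Y|\ne3$, then $d(Z,Y)>\operatorname{diam}Y$.

Otherwise, $Z=\{z\}$, $|Y|=3$, and $h=\operatorname{diam}Y$. Let $\delta$ be the gap between $z$ and $Y$, and let $U$ be the part nearer to $z$. Either $U$ is a singleton or it was formed from two singletons while $z$ was available, so $\operatorname{diam}U\le\delta$. Thus $h\le d(Z,U)\le2\delta$, and $d(Z,Y)=\delta+h/2\ge h$. No inversion occurs.

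Theorem 10 also settles the case of quantifier-generated weights, raised in [5, Section 6]. The answer is the clustering counterpart of results of Wakker [13] and of Wang and Wu [14] on mixtures of distributions, in which three-point distributions play the role of (d).

**Corollary 13.** Let $W_m(k)=w(k/m)$, where $w$ is continuous and nondecreasing, $w(0)=0$, and $w(1)=1$. Then $d_\triangle$ is inversion-free if and only if $w$ is concave.

*Proof.* If $w$ is concave, then $nA_p+mB_p\le0$ for all $p$, and Lemma 11 gives (e).

Otherwise, $w$ is not concave on $[0,\min w^{-1}(1)]$. By continuity, there are rationals $y<x$ with $w(x)<1$ and $2w(\frac{x+y}2)<w(x)+w(y)$. Let $n=m$ be a common denominator of $x,y$, and put $p=(nx,ny)$. Then $A_p>0$, and $\theta=-B_p/A_p\in[0,1)$ does not depend on $n$.

For $nx<j<n$, the point $q=(j-1,j+1)\ge p$ has $A_q=-c_{j,n}$ and $B_q=c_{j+1,n}$. So (e) would give $c_{j+1,n}\le\theta c_{j,n}$, and hence

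$$
0<1-w(x)\le\frac{w(x+1/n)-w(x)}{1-\theta}.
$$

This is false for large $n$. ∎

We now turn to coefficient sequences. From here on, $\varepsilon=1$ refers to the linkage based on $\mathrm{OWA}_{\boldsymbol c}$, and $\varepsilon=-1$ to the one based on $\mathrm{OWA}'_{\boldsymbol c}$.

**Theorem 14.** The linkage is inversion-free if and only if, for all $n,m\ge1$, there is $\lambda\in[0,1]$ such that

$$
\varepsilon\left(\frac{S_{k+l}}{S_{n+m}}-\lambda\frac{S_k}{S_n}-(1-\lambda)\frac{S_l}{S_m}\right)\ge0
\qquad\text{for all }1\le k\le n,\ 0\le l\le m. \tag{9}
$$

In that case, $\varepsilon c_2\ge\varepsilon c_3\ge\cdots$.

*Proof.* Write $F=\mathrm{OWA}_{\boldsymbol c}$, and let $A_p,B_p$ refer to $F$. By (3), after changing the signs of the vectors if $\varepsilon=-1$, inequality (5) for our linkage reads

$$
\min\{\varepsilon(F(\boldsymbol u)-F(\boldsymbol u,\boldsymbol v)),\ \varepsilon(F(\boldsymbol v)-F(\boldsymbol u,\boldsymbol v))\}\le0. \tag{10}
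$$

Condition (9) says that $\varepsilon(\lambda A_p+(1-\lambda)B_p)\le0$ for all $p=(k,l)$ with $k\ge1$.

Fix $N$. We show that (10) holds for all lengths with $n+m\le N$ if and only if (9) is solvable for all $n+m\le N$. By Theorem 10, this suffices.

$(\Longleftarrow)$ We may assume that the vectors are nonnegative and, by exchanging them, that $\boldsymbol u$ contains a largest entry. Then each $p(t)$ either equals $(0,0)$ or has $k\ge1$. Integrating (9) and using (7) gives (10).

$(\Longrightarrow)$ For $2\le n<N$, take $\boldsymbol u=\boldsymbol e_{n-1}^n$ and $\boldsymbol v=(x)$, where $x=S_{n-1}/S_n\in(0,1]$. Then

$$
F(\boldsymbol u)=F(\boldsymbol v)=x,\qquad F(\boldsymbol u,\boldsymbol v)=x\,\frac{S_n+c_n}{S_n+c_{n+1}} .
$$

So (10) yields $\varepsilon c_2\ge\dots\ge\varepsilon c_N$.

Now let $n+m\le N$. Take any $p=(k,l)$ and $q=(k',l')$ with $k,k'\ge1$, comparable or not, and any $a,b\ge0$. By symmetry, assume $a\le b$. For the vectors in (8), we have $(\boldsymbol u,\boldsymbol v)=a\mathbf 1_P+b\mathbf 1_Q$, where $|P|=k+l$, $|Q|=k'+l'$, and $P\cap Q\ne\emptyset$. By (2),

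$$
\begin{aligned}
S_{n+m}F(\boldsymbol u,\boldsymbol v)&=aS_{|P\cup Q|}+(b-a)S_{|Q|}+aS_{|P\cap Q|}\\
&=aS_{|P|}+bS_{|Q|}+a\big[(S_{|P\cup Q|}-S_{|Q|})-(S_{|P|}-S_{|P\cap Q|})\big].
\end{aligned}
$$

Each difference in the bracket is a sum of $|P\setminus Q|$ consecutive coefficients with indices between $2$ and $N$. The first sum starts no earlier than the second. Hence, $\varepsilon$ times the bracket is nonpositive.

Since $F(\boldsymbol u)=(aS_k+bS_{k'})/S_n$ and $F(\boldsymbol v)=(aS_l+bS_{l'})/S_m$, we obtain

$$
\begin{aligned}
\varepsilon(aA_p+bA_q)&\le\varepsilon(F(\boldsymbol u)-F(\boldsymbol u,\boldsymbol v)),\\
\varepsilon(aB_p+bB_q)&\le\varepsilon(F(\boldsymbol v)-F(\boldsymbol u,\boldsymbol v)).
\end{aligned}
$$

By (10), the family of all $(\varepsilon A_p,\varepsilon B_p)$ with $k\ge1$ satisfies (ii) of Lemma 11. Statement (i) of that lemma is (9). ∎

**Remark 15.** For $\varepsilon=1$ and $\lambda=S_n/S_{n+m}$, condition (9) becomes (6). Thus, the sufficient condition of [5] asks that this particular $\lambda$ should work. In general, $\lambda$ can be eliminated from (9) by Lemma 11(iii).

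The criterion yields a construction of all the inversion-free sequences, one coefficient at a time. For $n+m=N\ge3$, let $M_{n,m}$ be the maximum of $\alpha S_n+\beta S_m$ over $\alpha,\beta\ge0$, subject to

$$
\alpha S_k+\beta S_l\le S_{k+l}\qquad(1\le k\le n,\ 0\le l\le m,\ k+l<N).
$$

It is finite because of the constraint with $k=l=1$. The number $G_N=\min_{n+m=N}M_{n,m}-S_{N-1}$ depends only on $c_1,\dots,c_{N-1}$.

**Corollary 16.** Consider the linkage based on $\mathrm{OWA}_{\boldsymbol c}$.

1. If $c_i=0$ for all $i>N$, it suffices to check (9) for $n+m\le N$. This takes $O(N^4)$ arithmetic operations.
2. In general, the linkage is inversion-free if and only if $c_N\le G_N$ for all $N\ge3$. If these inequalities hold at all indices below $N$, then $G_N\ge0$, so the construction can always be continued.

*Proof.* For Part 1, we know that (5) holds for $n+m\le N$. If $n+m>N$, keep only the $N$ largest entries of $(\boldsymbol u,\boldsymbol v)$. They form top segments $\boldsymbol u'$ of $\boldsymbol u^\downarrow$ and $\boldsymbol v'$ of $\boldsymbol v^\downarrow$, and $F(\boldsymbol u,\boldsymbol v)=F(\boldsymbol u',\boldsymbol v')$.

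If $\boldsymbol u'$ is nonempty, then $F(\boldsymbol u')\ge F(\boldsymbol u)$, because $F(\boldsymbol u)$ is a weighted mean of $F(\boldsymbol u')$ and entries not exceeding $\min\boldsymbol u'$. The same applies to $\boldsymbol v'$. So (5) follows, directly if one segment is empty, and from the case of total length $N$ otherwise. For each of the $O(N^2)$ pairs $(n,m)$, checking (9) means intersecting $O(N^2)$ intervals for $\lambda$.

For Part 2, the case $n=m=1$ of (9) holds with $\lambda=0$. For $n+m=N\ge3$, substitute $\alpha=\lambda S_N/S_n$ and $\beta=(1-\lambda)S_N/S_m$. Then (9) asks for a feasible point with $\alpha S_n+\beta S_m=S_N$. Feasible points can be scaled down, so this is equivalent to $S_N\le M_{n,m}$.

If the inequalities hold below $N$, then $(c_1,\dots,c_{N-1},0,0,\dots)$ is inversion-free by Part 1. Hence, $0\le G_N$. ∎

When the coefficients have a positive finite limit, the whole system (9) reduces to monotonicity and one inequality.

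**Theorem 17.** Suppose that $c_i\to\tau\in(0,\infty)$. The linkage is inversion-free if and only if

$$
\varepsilon c_2\ge\varepsilon c_3\ge\cdots\qquad\text{and}\qquad\sum_{i=2}^\infty|c_i-\tau|\le\varepsilon(\tau-1). \tag{11}
$$

*Proof.* By Theorem 14, we may assume the first condition. Then $D_j=\varepsilon(S_j-\tau j)$ is nondecreasing for $j\ge1$, and the second condition says that $D_j\le0$ for all $j$.

$(\Longrightarrow)$ Taking $n=m=2j$ and $k=l=j$ in (9) gives $\varepsilon S_j/S_{2j}\le\varepsilon S_{2j}/S_{4j}$. Iterating this and using $S_i/S_{2i}\to1/2$, we get $\varepsilon S_j/S_{2j}\le\varepsilon/2$. Equivalently, $\varepsilon S_j/j\le\varepsilon S_{2j}/(2j)$. A second iteration yields $\varepsilon S_j/j\le\varepsilon\tau$, that is, $D_j\le0$.

$(\Longleftarrow)$ As $D_j$ is nonpositive and nondecreasing, $D_j/j$ is nondecreasing. For $1\le k\le n$ and $1\le l\le m$, this and the monotonicity of the coefficients give

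$$
\varepsilon\frac{S_l}{l}\le\varepsilon\frac{S_m}{m},\qquad
\varepsilon\frac{S_{k+l}-S_k}{l}\ge\varepsilon\frac{S_{n+m}-S_n}{m}.
$$

Therefore, $\varepsilon(S_{k+l}-S_k)/S_l\ge\varepsilon(S_{n+m}-S_n)/S_m$. This is (9) with $\lambda=S_n/S_{n+m}$. For this $\lambda$, the case $l=0$ is an equality. ∎

**Corollary 18.** For bounded $\boldsymbol c$, the linkage based on $\mathrm{OWA}'_{\boldsymbol c}$ is inversion-free if and only if $c_2\le c_3\le\cdots$ and $\sum_{i\ge2}(\tau-c_i)\le1-\tau$, where $\tau=\lim c_i$. The nonincreasing sequences with this property are exactly $(1,\tau,\tau,\dots)$ with $0\le\tau\le1$.

*Proof.* Monotonicity from $c_2$ onwards is necessary by Theorem 14. Given this, $\tau=0$ means the single linkage, which satisfies (5). For $\tau>0$, apply Theorem 17. ∎

Thus, apart from the minimum itself, every smoothed minimum $\mathrm{OWA}'_{\boldsymbol c}$ with $c_i\to0$ produces an inversion on some planar dataset. For $\mathrm{OWA}_{\boldsymbol c}$, in contrast, many sequences tending to zero are admissible.

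**Theorem 19.** Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing, concave, and zero only at $0$. Suppose that $y\mapsto\log g(e^y)$ is concave. If $\mathrm{OWA}_{\boldsymbol c}$ gives an inversion-free linkage, then so does $\mathrm{OWA}_{\tilde{\boldsymbol c}}$, where $\tilde{\boldsymbol c}$ has partial sums $g(S_k)/g(1)$.

*Proof.* By the concavity of $\log g(e^y)$, the ratio $g(xs)/g(s)$ is nondecreasing in $s>0$ for each $x\in[0,1]$. Take $\lambda$ from (9) and put $T=S_{n+m}$. Monotonicity and concavity of $g$, followed by $T\ge S_n,S_m$, give

$$
\frac{g(S_{k+l})}{g(T)}
\ge\lambda\frac{g(TS_k/S_n)}{g(T)}+(1-\lambda)\frac{g(TS_l/S_m)}{g(T)}
\ge\lambda\frac{g(S_k)}{g(S_n)}+(1-\lambda)\frac{g(S_l)}{g(S_m)} .
$$

So $\tilde{\boldsymbol c}$ satisfies (9). ∎

The last two examples show that the exact criterion lies strictly between the two conditions of [5].

**Example 20.** For every $s>0$, the sequence $c_i=i^{-s}$ gives an inversion-free $\mathrm{OWA}_{\boldsymbol c}$ linkage. To see this, put

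$$
g(x)=\frac1{\Gamma(s)}\int_0^\infty(1-e^{-xt})\frac{t^{s-1}}{e^t-1}\,dt .
$$

This function is increasing and concave, with $g(0)=0$ and $g(i)-g(i-1)=i^{-s}$.

Substitute $x=e^y$ and $t=e^z$. The integrand becomes the product of $1-e^{-xt}$ and $t^s/(e^t-1)$. Their logarithmic derivatives, with respect to $y+z$ and $z$ respectively, are $xt/(e^{xt}-1)$ and $s-t/(1-e^{-t})$. Both decrease, so the integrand is log-concave in $(y,z)$. By Prékopa's theorem [12], integrating a log-concave function over one variable gives a log-concave function of the others. Hence, $\log g(e^y)$ is concave, and we may apply Theorem 19 to the average linkage, for which $S_k=k$.

None of these sequences meets the sufficient condition of [5]. Indeed, (6) with $k=n=l=1$ and $m=2$ would require $3^{-s}\le4^{-s}$.

**Example 21.** Let $\boldsymbol c=(1,\frac15,\frac1{10},\frac1{10},\frac1{10},0,0,\dots)$. For $\boldsymbol u=(12,5,0)$ and $\boldsymbol v=(12,0)$,

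$$
\mathrm{OWA}_{\boldsymbol c}(\boldsymbol u)=\mathrm{OWA}_{\boldsymbol c}(\boldsymbol v)=10,\qquad \mathrm{OWA}_{\boldsymbol c}(\boldsymbol u,\boldsymbol v)=\tfrac{149}{15}<10 .
$$

So inversions occur. Nevertheless, $\boldsymbol c$ meets the necessary condition of [5] in full.

That condition is a rearrangement of (5) for $\boldsymbol u=(S_n/S_k)\boldsymbol e_k^n$ and $\boldsymbol v=(S_m/S_l)\boldsymbol e_l^m$ with $u_1\ge v_1$. By symmetry, monotonicity, and scaling, it is equivalent to (5) for all pairs $a\boldsymbol e_k^n$, $b\boldsymbol e_l^m$ with $a,b\ge0$. The truncation in Corollary 16 preserves this form, so only $n+m\le5$ needs checking.

If $l=m$, then (6) holds because $\boldsymbol c$ is nonincreasing. If $l<m$, the restriction $S_nS_l\ge S_mS_k$ leaves

$$
(n,m,k,l)=(2,2,1,1),\quad(3,2,1,1),\quad(2,3,1,2).
$$

After multiplication by $100$, inequality (6) reads $24\ge20$, $24\ge20$, and $39\ge36$, respectively.

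In particular, (5) holds here whenever $(\boldsymbol u,\boldsymbol v)$ takes only two values. Hence, "three" cannot be lowered in Theorem 10(d).

## 6. Conclusion and Future Work

We have determined the smallest update scheme of every OWA-based linkage. Its size is one for the three classical linkages, and bounded exactly when all but boundedly many extreme distances are weighted equally. In every other case, it equals the number of distances.

We have also characterised the inversion-free OWA-based linkages, which answers the question posed in [5]. The criterion has a closed form for continuous quantifiers, for sequences with a positive finite limit, and for all bounded sequences that start from the smallest distance. For finitely supported sequences, it is a finite test. In the remaining cases, it is an exact but infinite system of inequalities.

Two geometric questions remain. Remark 12 shows that more linkages are inversion-free on the line than in the plane, and we have not classified them. Also, the lower bound in Theorem 5 uses datasets of arbitrary dimension. Beyond Corollary 6, we do not know the optimal sizes when the dimension is fixed.
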